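\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example*}{Example}

\title{A Sharp Time--Memory Trade-off for Reversible Neural ODE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraically reversible solvers rebuild the forward solve during backpropagation, which is useful only if rounding errors stay under control. We determine what this costs on ODEs that are well conditioned in both time directions. In high dimension, an accurate reversible solver that reaches time $T$ with $N$ vector field evaluations and $m$ registers has a worst-case condition number $\kappa$ with $Nm\log\kappa\geq cT^2$. If its coefficients are scalars, as in the McCallum--Foster method, then $\kappa$ is exponential in $T$ at every step size. Replacing the coupling parameter of that method by a random rotation attains the quadratic bound. Allowing vector-Jacobian products in the forward solve breaks it: three registers and $T^{1+\varepsilon}$ evaluations then give $\kappa=O(T)$.
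\end{abstract}

\section{Introduction}

\subsection{Neural ODEs}
A Neural ODE \citep{chen} is a model
\begin{equation}\label{eq:ode}
y'(t)=f(t,y(t)),\qquad y(0)=y_0\in\bR^d,\qquad t\in[0,T],
\end{equation}
in which $f$ is a neural network. Backpropagation needs the numerical solution in reverse order. Storing it takes time and memory proportional to the number of steps, so their product is quadratic. Recursive checkpointing reduces the product to nearly linear \citep{griewank}.

\subsection{Algebraically reversible solvers}
A solver whose steps have closed-form inverses needs no checkpoints. Early examples are the asynchronous leapfrog method \citep{zhuang}, reversible Heun \citep{kidger} and EDICT \citep{wallace}; \citet{maslovskaya} give higher-order methods. \citet{mf} turn any one-step solver $y\mapsto y+\Psi_h(t,y)$ into the reversible scheme
\begin{equation}\label{eq:mf}
\begin{aligned}
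y_{n+1}&=z_n+\lambda(y_n-z_n)+\Psi_h(t_n,z_n),\\
z_{n+1}&=z_n-\Psi_{-h}(t_{n+1},y_{n+1}).
\end{aligned}
\end{equation}
It keeps the order of $\Psi$, gives gradients in linear time and constant memory, and has a non-empty linear stability region for $\lambda\in(0,1)$. Rex \citep{rex} carries this construction to diffusion models.

\subsection{Stability}
McCallum and Foster leave better stability as a goal. Later work gives up exact reversibility in return for larger stability regions \citep{ees,barancikova}. Two obstructions are known.

The first is loss of information. Reversing contracting dynamics requires keeping the digits that the contraction discards \citep{maclaurin,mackay}; see also \citet{behrmann}. This says nothing about an ODE whose flow is well conditioned.

The second is parasitism. A symmetric general linear method that is free of parasitism cannot be explicit \citep{butcher}, and weakly stable multistep methods can have exponentially growing errors on periodic orbits \citep{cano}. These are the closest results that we know of. They concern particular classes of methods with fixed scalar coefficients, and leave open whether damping, extra registers or extra evaluations can remove the problem.

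\subsection{Contributions}
Let $\kappa$ be the largest factor by which a solver amplifies a small perturbation, forwards or backwards. A solver with $m$ registers in $\bR^d$ then spends about $m\log_2\kappa$ bits per coordinate on guarding against rounding. We read this quantity as its memory. For ODEs whose own condition number is at most $2$, we prove:
\begin{enumerate}
\item a lower bound $Nm\log\kappa\geq cT^2$ for reversible solvers that evaluate $f$ at most $N$ times, including randomized and nonlinear ones, and $m^2\log\kappa\geq cT$ for every $N$ when the coefficients are scalars (Theorem \ref{thm:lower});
\item a matching upper bound, obtained by replacing $\lambda$ in \eqref{eq:mf} with a slightly damped random orthogonal matrix (Theorem \ref{thm:random});
\item a deterministic solver that uses vector-Jacobian products and has $Nm\log\kappa=O(T^{1+\varepsilon})$ (Theorem \ref{thm:transpose}).
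\end{enumerate}
So a reversible solver that only evaluates $f$ has, at best, the quadratic time--memory product of storing the whole trajectory. Both constructions apply to nonlinear ODEs and inherit the order of the base solver.

\section{Lower Bound}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For the solution of \eqref{eq:ode}, write
\[
\Phi(t,s)=\frac{\partial y(t)}{\partial y(s)},\qquad K=\sup_{s,t\in[0,T]}\|\Phi(t,s)\|.
\]
The supremum includes $t<s$, so $K$ measures sensitivity in both directions.

\subsection{Solvers}
A \emph{program} with input $w$ makes calls
\[
u_i=f\big(\tau_i,a_i(w,u_1,\dots,u_{i-1})\big),\qquad i=1,\dots,s,
\]
and returns $b(w,u_1,\dots,u_s)$. The times $\tau_i$ and the maps $a_i,b$ do not depend on $f$. The maps may be nonlinear. We require only that they vanish at the origin and have a derivative there, of norm at most some number $R$.

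\begin{definition}[Reversible solver]\label{def:solver}
A reversible solver with $m$ registers consists of a grid $0=t_0\leq\dots\leq t_M=T$ and programs
\[
y_0\mapsto w_0\mapsto w_1\mapsto\dots\mapsto w_M\mapsto\hat y,\qquad w_n\in\bR^{md},\quad\hat y\in\bR^d,
\]
with two properties.
\begin{enumerate}
\item[(a)] Each step $w_n\mapsto w_{n+1}$ makes at least one call, and some program inverts it for every smooth $f$.
\item[(b)] That step calls $f$ only at times within distance $1$ of $t_n$. The starting and output programs do so within distance $1$ of $0$ and $T$ respectively.
\end{enumerate}
The solver has \emph{scalar coefficients} if all maps $a_i,b$ form scalar linear combinations of $d$-dimensional blocks. A \emph{randomized} solver is a probability distribution on such solvers.
\end{definition}

Property (b) says that the solver marches through time without returning to earlier parts of the ODE. Coefficients may depend on $n$, $T$, $d$ and the step sizes. On any prescribed grid with small enough steps, the reversible ODE solvers cited above satisfy the definition with scalar coefficients.

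\begin{definition}[Condition number]
Let $W_{n,j}=\partial w_n/\partial w_j$ along the computed trajectory. The condition number of a solve is the largest of $\|\partial w_0/\partial y_0\|$, $\|\partial\hat y/\partial w_M\|$, and $\|W_{n,j}\|$, $\|W_{n,j}^{-1}\|$ for $j\leq n$. Its \emph{gradient error} is $\|\partial\hat y/\partial y_0-\Phi(T,0)\|$.
\end{definition}

\subsection{Time and memory}
Fix a smooth function $\beta$ supported in $(0,1)$, with $0\leq\beta\leq2$ and integral $1$. A \emph{test problem} is an ODE $y'=A(t)y$, $y_0=0$, with
\[
K\leq2,\qquad \|A^{(j)}(t)\|\leq\tfrac12\|\beta^{(j)}\|_\infty\quad\text{for all }t\in\bR,\ j\geq0.
\]
These problems are smooth, $1$-Lipschitz and well conditioned. The choice $y_0=0$ matters only for nonlinear solvers, since otherwise the Jacobians do not depend on $y_0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $T\geq12$, $\kappa\geq2$, $N$, $m$ and $R$, the following holds in every sufficiently large dimension $d$.

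Consider a randomized reversible solver with $m$ registers, derivative bound $R$ and at most $N$ calls in the forward solve. Suppose that on each test problem, with probability at least $9/10$, it has gradient error at most $10^{-3}$ and condition number at most $\kappa$. Then
\begin{equation}\label{eq:lower}
N\,m\log\kappa\geq c\,T^2.
\end{equation}
If the solver has scalar coefficients, then also $m^2\log\kappa\geq c\,T$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

On a test problem, a Jacobian-vector product $\partial_yf(t,y)v$ equals $f(t,v)$. The theorem therefore also covers solvers that use these products.

\begin{example*}
The mechanism is visible for \eqref{eq:mf} in the plane. Let
\[
S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
A(t)=e^{t\Omega}(S-\Omega)e^{-t\Omega}.
\]
Both eigenvalues of $A(t)$ are zero at every time. The variable $x=e^{-t\Omega}y$ solves $x'=(S-2\Omega)x$, which conserves $x_1^2+x_1x_2+x_2^2$. Hence $K\leq\sqrt3$ for all $T$.

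Take any explicit Runge--Kutta base solver, put $\lambda=e^{-\gamma h}$ and let $h\to0$. Perturbations of $y_n-z_n$ then follow the linear ODE with matrix $-A(t)-\gamma I$. In the rotating frame this matrix becomes $-S-\gamma I$, so the growth factors are $e^{(-\gamma\pm1)T}$. The limiting condition number is at least $e^T$, whatever the damping $\gamma$.
\end{example*}

The general proof follows the same pattern. A step with an explicit inverse has a Jacobian determinant that does not depend on $A$. The auxiliary state must therefore undo every change of volume in the solution. In \eqref{eq:mf} it does this by applying the inverse of each step of the flow, but in forward order. When the flow returns to the identity, the auxiliary state does not.

We show that a solver making $r$ calls during a suitable random closed loop must increase the log-determinant of its state covariance by at least a constant times $d/r$. There are about $T$ loops, with $r\approx N/T$, and the total increase is $O(md\log\kappa)$. This accounting is modeled on the entropy argument of \citet{nayak} for quantum automata. The main work is the bound for a single loop.

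\section{Matrix Couplings}

We now replace the number $\lambda$ in \eqref{eq:mf} by a matrix. The state is $w_n=(z_n,p_n)$ with $p_n=(e_n,q_n)\in\bR^d\times\bR^{(m-2)d}$ and $m\geq2$. The grid is $t_n=nh$, where $T=Mh\geq1$.

\subsection{Forward and backward solve}
Given invertible matrices $\Lambda_n(z)$ of size $(m-1)d$, start from $w_0=(y_0,0)$ and set
\begin{equation}\label{eq:scheme}
\begin{aligned}
(\tilde e_n,q_{n+1})&=\Lambda_n(z_n)\,p_n,\\
y_{n+1}&=z_n+\tilde e_n+\Psi_h(t_n,z_n),\\
z_{n+1}&=z_n-\Psi_{-h}(t_{n+1},y_{n+1}),\\
e_{n+1}&=y_{n+1}-z_{n+1}.
\end{aligned}
\end{equation}
The output is $\hat y=z_M$. The backward solve reads these lines from last to first, recovering $y_{n+1}$, $z_n$, $\tilde e_n$ and $p_n$ in turn. Taking $m=2$ and $\Lambda_n=\lambda I$ gives \eqref{eq:mf}.

We assume that the base solver is $C^2$ in $x$ and has order $k\geq1$ in the following sense. For $|h|\leq h_{\max}$, all $x$, and $t,t+h\in[0,T]$,
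\begin{equation}\label{eq:base}
\begin{aligned}
\|\partial_x\Psi_h(t,x)\|+\|\partial_x^2\Psi_h(t,x)\|&\leq C_1|h|,\\
\|y(t)+\Psi_h(t,y(t))-y(t+h)\|&\leq C_1|h|^{k+1},\\
\|I+\partial_x\Psi_h(t,y(t))-\Phi(t+h,t)\|&\leq C_1|h|^{k+1}.
\end{aligned}
\end{equation}
Explicit Runge--Kutta methods of order $k$ satisfy this under the usual bounds on $f$ and its derivatives. The last line is their local error on the variational equation. On test problems, $C_1$ depends only on the method.

Below, $C$, $C_2$ and $c_0$ are positive constants that depend only on $C_1$, $h_{\max}$ and $k$. Both constructions take
\begin{equation}\label{eq:step}
h^k\leq c_0(KT)^{-4}
\end{equation}
and converge with order $k$:
\begin{equation}\label{eq:accuracy}
\max_n\|z_n-y(t_n)\|\leq CK^2T^2h^k,\qquad
\Big\|\frac{\partial\hat y}{\partial y_0}-\Phi(T,0)\Big\|\leq CK^6T^5h^k.
\end{equation}
The constants here are polynomial in $K$ and $T$. We have not optimized the powers.

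\subsection{Random coupling}
Rotating the auxiliary state at random before each step makes it respond, to leading order, only to the trace of the Jacobian. The same averaging underlies stabilization by noise \citep{arnold} and random dynamical decoupling \citep{viola}. It needs no further calls to $f$, and the backward solve can regenerate the rotations from a seed.

\begin{theorem}\label{thm:random}
Assume \eqref{eq:base}, \eqref{eq:step} and $(m-1)d\geq\log M$. Let $\Lambda_n=\lambda U_n$, where the $U_n$ are independent Haar-distributed orthogonal matrices and $\lambda=\exp(-C_2h^2/(m-1))$. With probability at least $9/10$, the solver \eqref{eq:scheme} satisfies \eqref{eq:accuracy} and has condition number at most
\[
CK^2T\exp\Big(\frac{CT^2}{mM}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

This makes \eqref{eq:lower} sharp. Fix $\varepsilon>0$ and an explicit Runge--Kutta method with $s$ stages and order $k>5/\varepsilon$, and take $M=\lfloor N/2s\rfloor$. The resulting solver satisfies Definition \ref{def:solver} with $R$ independent of $d$. If $N\geq T^{1+\varepsilon}$, then $T^5h^k\to0$ as $T\to\infty$. Hence, for large $T$ and then large $d$, the best condition number attainable in the setting of Theorem \ref{thm:lower} satisfies
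\begin{equation}\label{eq:sharp}
\log\kappa=\Theta_\varepsilon\Big(\frac{T^2}{mN}\Big)\qquad\text{whenever } m\geq2,\quad T^{1+\varepsilon}\leq N\leq\frac{T^2}{m\log T}.
\end{equation}

\subsection{Transposed coupling}
Inversion reverses the order of a matrix product, but inversion followed by transposition preserves it. We therefore make $e_n$ follow the adjoint equation, and let a third register absorb the discrepancy as a rotation. For $y'=A(t)y$ this is the splitting
\[
-A=-A^\top+(A^\top-A).
\]
The first term generates a flow with the same condition number as the ODE. The second generates an orthogonal flow.

Let $m=3$. For $d\times d$ matrices $U,V$, let $\mathcal W(U,V)$ be the linear map of $(e,q)$ given by the successive updates
\[
q\leftarrow q+Ue,\qquad e\leftarrow e-Vq,\qquad q\leftarrow q+Ue,\qquad(e,q)\leftarrow(q,-e).
\]
It has an exact explicit inverse for all $U$ and $V$. Moreover $\mathcal W(U,U^{-1})=\diag(U,U^{-1})$, which is Whitehead's lemma \citep{milnor}.

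Put $F=I+\partial_x\Psi_h(t_n,z)$. Let $S_\pm$ be the Taylor polynomial of $(1+x)^{\pm1/2}$ of degree $k$, evaluated at $x=F^\top F-I$, and let $Q=FS_-$. Thus $QS_+$ approximates the polar decomposition of $F$. Define
\begin{equation}\label{eq:transpose}
\Lambda_n(z)=\mathcal W(Q,Q^\top)\,\mathcal W(S_+Q,Q^\top S_-)\,\mathcal W(S_-,S_+).
\end{equation}
Applying this map or its inverse takes $O(k)$ Jacobian-vector and vector-Jacobian products of $\Psi_h$. No matrix is formed.

\begin{theorem}\label{thm:transpose}
Assume \eqref{eq:base} and \eqref{eq:step}. The solver \eqref{eq:scheme} with coupling \eqref{eq:transpose} satisfies \eqref{eq:accuracy} and has condition number at most $CK^2T$, in every dimension.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

On test problems this solver reaches gradient error $10^{-3}$ and $\kappa=O(T)$ with $O(T^{1+5/k})$ calls. By Theorem \ref{thm:lower}, a solver with a bounded number of registers and no transposes needs $\Omega(T^2/\log T)$ calls to do the same. Other gaps between access with and without transposes are studied by \citet{boulle} and \citet{halikias}.

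\section{Discussion}

\subsection{Comparison}
Table \ref{tab} collects the results. The example and Theorem \ref{thm:lower} show that the scalar test equation misses an instability shared by all reversible solvers with scalar coefficients. Neither tuning the coupling parameter nor refining the grid removes it.

\begin{table}[h]
\centering
\caption{Calls needed on high-dimensional test problems to obtain a condition number $T^\alpha$, for fixed $m\geq3$ and $\alpha>1$, and large $T$.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Reversible solver & Calls\\
\midrule
Values of $f$, scalar coefficients & no number suffices\\
Values of $f$, general and randomized & $\Theta(T^2/\log T)$\\
Also products with the Jacobian and its transpose & $O(T^{1+\varepsilon})$ for any $\varepsilon>0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}
Theorem \ref{thm:lower} is a statement about dimension-independent cost, and we do not estimate how large $d$ must be. Some such restriction is natural, since $d$ Jacobian-vector products reveal the transpose. The theorem bounds Jacobians in real arithmetic. It does not cover implicit solvers, discontinuous manipulation of digits, or methods that revisit earlier times.

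We count calls only. A Haar rotation costs $O(m^2d^2)$ arithmetic operations per step, and backpropagation through \eqref{eq:transpose} uses second derivatives of $f$. We report no experiments.

\subsection{Future work}
We do not know whether a deterministic solver without transposes can attain \eqref{eq:sharp}, or whether the factor $m^2$ for scalar coefficients can be lowered to $m$. It would also be useful to replace Haar rotations by fast transforms, and to extend both couplings to CDEs and SDEs.

\section*{Conclusion}
Exact reversibility has a cost even when the ODE loses no information. With vector field values alone, the optimal product of time and memory is quadratic in the horizon, and a randomly coupled McCallum--Foster solver attains it. With the vector-Jacobian products that a neural network already provides, the product is nearly linear.

\appendix

\section{Proof of the lower bound (Theorem \ref{thm:lower})}\label{app:lower}

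Fix $T,\kappa,N,m,R$. It suffices to derive the inequalities under the assumption that solvers as in the theorem exist for a sequence of dimensions $d\to\infty$. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to that limit and may depend on the fixed parameters. Put $D=md$, $a=10^{-2}$ and $\delta=10^{-3}$.

We begin with two lemmas. The first says that a sizeable operator of low rank and trace zero is not close to being a projection.

\begin{lemma}\label{lem:idem}
Let $G,G'$ be operators on a finite-dimensional Euclidean space, with $\operatorname{rank}G\leq r$, $\tr G=0$ and $\|G\|\geq1/2$. Then
\[
\max\big\{\|GG'-G\|_F,\ \|G'-G\|_F\big\}\geq\frac1{400\sqrt r}.
\]
\end{lemma}
\begin{proof}
Write $\Delta_1=GG'-G$ and $\Delta_2=G'-G$, and let $\epsilon$ be the maximum above. Then $G^2-G=\Delta_1-G\Delta_2$. On pairs of vectors, define
\[
S(u,v)=Gu+(I-G)v,\qquad\Pi(u,v)=(u,0),\qquad
\Delta(u,v)=\big((\Delta_1-\Delta_2)(u-v),\ \Delta_1(u-v)\big).
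\]
We have $S\Delta(u,v)=(G^2-G)(u-v)$, so
\[
GS=S(\Pi+\Delta),\qquad\|\Delta\|_F^2\leq10\epsilon^2.
\]
Since $S$ is onto, the eigenvalues of $G$ are among those of $\Pi+\Delta$, with multiplicity. If $\|\Delta\|>1/100$ we are done, so assume otherwise.

On the circle $|\zeta-1|=1/2$, the resolvents of $\Pi$ and $\Pi+\Delta$ have norms at most $2$ and $3$. By the resolvent identity, the spectral projection $\Pi'$ of $\Pi+\Delta$ for this circle satisfies $\|\Pi'-\Pi\|\leq3/100$. If $G$ had no eigenvalue inside the circle, then $S\Pi'=0$, and
\[
\|G\|=\|S\Pi\|\leq\tfrac3{100}\|S\|\leq\tfrac3{100}(1+2\|G\|).
\]
This contradicts $\|G\|\geq1/2$. So $G$ has an eigenvalue with real part at least $1/2$.

Write $x_-=\max(-x,0)$. As $\tr G=0$, the eigenvalues $\mu$ of $G$ satisfy $\sum(\re\mu)_-\geq1/2$. At most $r$ of them are non-zero, so $\sum(\re\mu)_-^2\geq1/(4r)$.

Finally, take a complex orthonormal basis $(\xi_i)$ in which $\Pi+\Delta$ is triangular. Its eigenvalues are $\langle\xi_i,\Pi\xi_i\rangle+\langle\xi_i,\Delta\xi_i\rangle$, and the first term is non-negative. Therefore
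\[
\frac1{4r}\leq\sum_i|\langle\xi_i,\Delta\xi_i\rangle|^2\leq\|\Delta\|_F^2\leq10\epsilon^2.\qedhere
\]
\end{proof}

The second lemma concerns random matrices. A \emph{letter} is a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, conditioned to have norm at most $3$. We use a fixed number of independent letters.

We need three standard facts about the unconditioned matrices \citep{vershynin}. Their norm is at most $3$ with probability $1-o(1)$. Each moment of the norm is $O(1)$. A function of them that is $1$-Lipschitz in Frobenius norm has variance $O(1/d)$. By the first two facts and symmetry, the entries of a letter are centered and uncorrelated, with variance $\sigma^2/d$ where $\sigma=1+o(1)$.

\begin{definition}
A \emph{monomial} is a product $F_0g_{i_1}F_1\cdots g_{i_j}F_j$ of letters $g_i$ and deterministic matrices $F_l$. Its \emph{word} is $g_{i_1}\cdots g_{i_j}$ and its \emph{weight} is $4^j\prod_l\|F_l\|$. An \emph{admissible series} $X$ is a sum of monomials of total weight $O(1)$. We write $X_v$ for the sum of its monomials with word $v$.
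\end{definition}

Sums and products of admissible series are admissible, and they have norm $O(1)$. No letter in a monomial is transposed. This is where the proof excludes vector-Jacobian products.

Given a deterministic isometry $\iota:\bR^{d'}\to\bR^d$, put $\hat g=\iota^\top g\iota$. For a word $v$, let $\hat v$ be the corresponding product of the $\hat g$, which is $I$ for the empty word.

\begin{lemma}\label{lem:wick}
Let $X$ be admissible.
\begin{enumerate}
\item[(i)] If $\|X\|\leq\alpha$ with probability at least $1/2$, for a fixed $\alpha$, then $\bE\|X\|^2\leq\alpha^2+o(1)$.
\item[(ii)] For each fixed word $v$, uniformly in $\iota$ and in deterministic matrices $Z$,
\[
\big\|\bE[(X-X_v)Z\hat v^\top]\big\|_F\leq o(1)\|Z\|_F.
\]
In particular, $\bE X$ is within $o(1)$ of the constant term of $X$ in operator norm.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $j3^{j-1}\leq4^j$, the function $\|X\|$ is $O(1)$-Lipschitz on the set where all letters have norm at most $3$. Extend it with the same Lipschitz constant. Its variance is $O(1/d)$ before conditioning, and hence after. Its mean is therefore within $o(1)$ of any median.

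(ii) Monomials with more than $j_0$ letters contribute $O((3/4)^{j_0})\|Z\|_F$. It is thus enough to show that
\[
\bE\tr(Z'^\top XZ\hat v^\top)=o(1)
\]
uniformly when $X$ is one monomial with a fixed word different from $v$, all $\|F_l\|\leq1$, and $\|Z\|_F,\|Z'\|_F\leq1$. The trace is bounded by a product of norms of letters, so removing the conditioning changes its expectation by $o(1)$.

We now use the genus expansion for real Gaussian matrices \citep[see][]{redelmeier}, in the following form. The expectation vanishes unless the trace has an even number $2p$ of Gaussian factors. By Wick's formula, it is then a sum over pairings of equal letters. Each pairing contributes $d^{-p}$ times a product of $\nu$ traces, among which every deterministic factor occurs exactly once, possibly transposed. Here $\nu$ is the number of vertices of the closed surface obtained by gluing the sides of a $2p$-gon according to the pairing. The gluing of two sides is twisted unless exactly one of the two letters is transposed.

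Each trace has absolute value at most $d$. This improves to $\sqrt d$ if it contains one of $Z,Z'$, and to $1$ if it contains both. A pairing therefore contributes at most $d^{\nu-p-1}=d^{\chi-2}$, where $\chi=\nu-p+1$ is the Euler characteristic. This is at most $1/d$ unless the surface is a sphere.

For a sphere, the pairing must be untwisted and non-crossing. Our trace contains the letters of $X$, untransposed, followed by those of $v$, transposed and in reverse order. Such a pairing exists only if the word of $X$ is $v$, which we excluded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]\leavevmode

\medskip\noindent\textbf{Step 1: The test problems.}
Let $B=\lfloor T/12\rfloor$. Divide $[0,12B)$ into $4B$ \emph{windows} $[3i,3i+3)$, grouped into $B$ \emph{blocks} of four. Assign a matrix $L$ to each window, and put $A(t)=\beta(t-3i-1)L$ there. Put $A=0$ elsewhere. The flow across the window is $e^L$.

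The distribution $\mathcal P_0$ uses three fresh letters $g_1,g_2,g_3$ in each block and assigns to its four windows
\begin{equation}\label{eq:loop}
L_1=-ag_2,\quad L_2=a(g_1+g_3),\quad
L_3=\log\big(e^{ag_1}e^{ag_2}e^{-a(g_1+g_3)}\big),\quad L_4=-ag_1.
\end{equation}
The logarithm is defined by its power series. It has weight at most $-\log(2-e^{16a})$, so it is admissible, and $\|L_3\|\leq-\log(2-e^{12a})<0.14$. We have
\[
e^{L_4}e^{L_3}e^{L_2}e^{L_1}=I,\qquad\sum_i\|L_i\|\leq0.26.
\]
Hence $\Phi(T,0)=I$ and $K\leq e^{0.52}<2$.

For $1\leq b\leq B$, the distribution $\mathcal P_b$ assigns $ag_1$ to the third window of block $b$ and zero to all other windows. Then $\Phi(T,0)=e^{ag_1}$. All of these ODEs are test problems.

Call a distribution \emph{good} for a realization of the solver if that realization succeeds on it with probability at least $1/2$. By Markov's inequality, each distribution fails to be good with probability at most $1/5$. More than half of $\mathcal P_1,\dots,\mathcal P_B$ fail with probability at most $2/5$. We may therefore fix a realization for which $\mathcal P_0$ and at least $B/2$ of the others are good. The corresponding blocks are also called good.

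\medskip\noindent\textbf{Step 2: Linearization.}
On these problems every state and every argument of $f$ is zero. By property (b), the steps with $t_n$ in a given window see only the matrix $L$ of that window. Later steps and the starting and output programs see $A=0$. So $E=\partial w_0/\partial y_0$ and $H=\partial\hat y/\partial w_M$ are the same for all our problems.

By the chain rule, the Jacobian $V(L)$ of the steps in a window is a sum of $O(1)$ products $F_0LF_1\cdots LF_j$ with $j\leq N$ and $\|F_l\|=O(1)$. Its linear part has one term for each call. By property (a), $V(L)^{-1}$ is also a polynomial in the entries of $L$, and $\|V(0)^{-1}\|=O(1)$. A polynomial with a polynomial reciprocal is constant, so $\det V(L)=\det V(0)$.

Let $V_-$ be the Jacobian of all earlier steps when $A=0$, and put
\[
X(L)=V_-^{-1}V(0)^{-1}V(L)V_-.
\]
Then $W=W_{M,0}$ equals $W^0$ times the ordered product of the matrices $X(L)$, where $W^0$ is the value of $W$ for $A=0$. Moreover $X(0)=I$ and $\det X(L)=1$. The linear part $\cE$ of $X$ therefore satisfies
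\begin{equation}\label{eq:linear}
\cE(L)=\sum_jP_jLQ_j,\qquad\tr\cE(L)=0\quad\text{for all }L,
\end{equation}
where $P_j,Q_j^\top\in\bR^{D\times d}$ and there is one term per call. With scalar coefficients, $\cE(L)$ is the Kronecker product of an $m\times m$ matrix with $L$. In that case we write it with $m$ terms, one per block row.

\medskip\noindent\textbf{Step 3: The total growth in volume.}
Since $\mathcal P_0$ is good, $\|E\|,\|H\|\leq\kappa$ and $|\det W^0|=|\det W|\geq\kappa^{-D}$. Under $\mathcal P_0$, Lemma \ref{lem:wick}(i) gives
\begin{equation}\label{eq:moments}
\bE\|W\|^2\leq\kappa^2+o(1),\qquad\bE\|HWE\|^2\leq(1+\delta)^2+o(1).
\end{equation}
Let $Y_b=X_4(L_4)X_3(L_3)X_2(L_2)X_1(L_1)$ be the product over block $b$. The $Y_b$ are independent admissible series with constant term $I$. Define
\[
\rho_0=EE^\top+\kappa^{-4}I,\qquad\rho_b=\bE[Y_b\rho_{b-1}Y_b^\top].
\]
Lemma \ref{lem:wick}(ii) gives $\bE Y_b=I+o(1)$. Hence, in operator norm,
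\[
\rho_b=\rho_{b-1}+\bE[(Y_b-I)\rho_{b-1}(Y_b-I)^\top]+o(1).
\]
It follows that $\|\rho_b^{\pm1}\|=O(1)$ and
\begin{equation}\label{eq:monotone}
\rho_0-o(1)I\preceq\rho_b\preceq\rho_B+o(1)I.
\end{equation}
Put
\[
\tilde Y_b=\rho_{b-1}^{-1/2}Y_b\,\rho_{b-1}^{1/2},\qquad
\Sigma_b=\bE[(\tilde Y_b-I)(\tilde Y_b-I)^\top],\qquad
\ell_b=\log_2\det(I+\Sigma_b)\geq0.
\]
Then $\log_2(\det\rho_b/\det\rho_{b-1})=\ell_b+o(d)$.

By \eqref{eq:moments}, the matrix $W^0\rho_B(W^0)^\top=\bE[W\rho_0W^\top]$ has norm at most $\kappa^5$ for large $d$. So $\det\rho_B\leq\kappa^{7D}$, while $\det\rho_0\geq\kappa^{-4D}$. Therefore
\begin{equation}\label{eq:budget}
\sum_{b=1}^B\ell_b\leq11\,md\log_2\kappa+o(d).
\end{equation}

Let $r_b$ be the total number of terms in \eqref{eq:linear} for the second and third windows of block $b$. Steps 4--6 show that, for an absolute constant $c_1>0$ and large $d$,
\begin{equation}\label{eq:block}
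r_b\,\ell_b\geq c_1d\qquad\text{for every good block }b.
\end{equation}

\medskip\noindent\textbf{Step 4: Two operators of low rank.}
Fix a good block, drop the index $b$, and write $\rho=\rho_{b-1}$. We may assume $r\ell<d/2$. A tilde denotes conjugation by $\rho^{-1/2}$ as above. So $\tilde\cE_i$ has coefficients $\tilde P_j=\rho^{-1/2}P_j$ and $\tilde Q_j=Q_j\rho^{1/2}$.

Let $\pi$ be the orthogonal projection onto the eigenvectors of $\Sigma$ with eigenvalue at most $1$. Its kernel has dimension at most $\ell$. Since $x\leq\log_2(1+x)$ on $[0,1]$,
\begin{equation}\label{eq:variance}
\bE\|\pi(\tilde Y-I)\|_F^2=\tr(\pi\Sigma)\leq\ell.
\end{equation}
Consider the vectors $x\in\bR^d$ with $\pi\tilde P_jx=\tilde P_jx$ for all $r$ terms. They form a subspace of dimension $d'\geq d-r\ell>d/2$. Let $\iota$ be an isometry from $\bR^{d'}$ onto it.

Give $\bR^{D\times d'}$ the Frobenius inner product. For $i=2,3$, define an operator on this space by
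\[
G_i(Z)=\frac1{d'}\sum_j\tr(\iota^\top\tilde Q_jZ)\,\tilde P_j\iota,
\]
where $j$ runs over the terms of $\tilde\cE_i$. The ranges of $G_2$ and $G_3$ together span at most $r$ dimensions, and $\pi G_i(Z)=G_i(Z)$. By \eqref{eq:linear},
\[
\tr G_i=\frac1{d'}\tr\tilde\cE_i(\iota\iota^\top)=0.
\]

Put $\theta=\sigma^2d'/d$, which is at least $1/3$ for large $d$. For a letter $g$ and deterministic $F\in\bR^{d\times d'}$, we have $\bE[gF\hat g^\top]=\theta\tr(\iota^\top F)\,\iota/d'$. Applying this once or twice gives
\begin{equation}\label{eq:contract}
\begin{aligned}
\bE[\tilde\cE_i(g)Z\hat g^\top]&=\theta\,G_i(Z),\\
\bE[\tilde\cE_3(g_2)\tilde\cE_2(g_1)Z\hat g_1^\top\hat g_2^\top]&=\theta^2G_3G_2(Z),\\
\bE[\tilde\cE_3(g_2g_1)Z\hat g_1^\top\hat g_2^\top]&=\theta^2G_3(Z).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 5: Accuracy makes $G_3$ large.}
Put $\tilde H=HW^0\rho^{1/2}$ and $\tilde E=\rho^{-1/2}E$. By \eqref{eq:monotone} and \eqref{eq:moments},
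\[
\|\tilde E\|\leq1+o(1),\qquad
\|\tilde H\|^2\leq\big\|\bE[HW\rho_0W^\top H^\top]\big\|+o(1)\leq(1+\delta)^2+1+o(1).
\]
So $\|\tilde H\|\|\tilde E\|\leq3/2$ for large $d$.

Now use $\mathcal P_b$. The error in the computed Jacobian is the admissible series
\[
\Xi=\tilde H\tilde X_3(ag_1)\tilde E-e^{ag_1}.
\]
As the block is good, Lemma \ref{lem:wick}(i) gives $\bE\|\Xi\|^2\leq\delta^2+o(1)$. By Lemma \ref{lem:wick}(ii) and \eqref{eq:contract},
\[
\bE\tr(\iota^\top\Xi\,\iota\,\hat g_1^\top)
=a\theta\Big(\big\langle\tilde H^\top\iota,G_3(\tilde E\iota)\big\rangle-d'\Big)+o(d).
\]
Since $\bE\|\hat g_1\|_F^2=\theta d'$, the Cauchy--Schwarz inequality bounds the left side in absolute value by $(\delta+o(1))\sqrt\theta\,d'$. Also $\delta/(a\sqrt\theta)<0.18$. Hence, for large $d$,
\[
\tfrac45d'\leq\big\langle\tilde H^\top\iota,G_3(\tilde E\iota)\big\rangle\leq\tfrac32\|G_3\|\,d'.
\]
Thus $\|G_3\|\geq1/2$, and in particular $r\geq1$.

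\medskip\noindent\textbf{Step 6: Small growth makes $G_3$ nearly a projection.}
Return to $\mathcal P_0$. From \eqref{eq:loop}, the part of $\tilde Y$ with word $g_3$ is
\[
\tilde Y_{g_3}=a\big(\tilde\cE_2(g_3)-\tilde\cE_3(g_3)\big).
\]
To find the part with word $g_2g_1$, set $g_3=0$. Then
\[
L_3=ae^{ag_1}g_2e^{-ag_1}=ag_2+a^2(g_1g_2-g_2g_1)+\cdots,
\]
and every term contains $g_2$ exactly once. A monomial with word $g_2g_1$ cannot take $g_2$ from the rightmost factor $\tilde X_1$, which contains no $g_1$. It must take $g_2$ from the linear part of $\tilde X_3$, and $g_1$ from the same term or from $\tilde X_2$. Hence
\[
\tilde Y_{g_2g_1}=a^2\big(\tilde\cE_3(g_2)\tilde\cE_2(g_1)-\tilde\cE_3(g_2g_1)\big).
\]

For each of these two words $v$, define the operator $\mathcal C_v(Z)=\bE[\pi(\tilde Y-I)Z\hat v^\top]$. By Lemma \ref{lem:wick}(ii) and \eqref{eq:contract}, in operator norm,
\begin{equation}\label{eq:corr}
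\mathcal C_{g_3}=a\theta(G_2-G_3)+o(1),\qquad
\mathcal C_{g_2g_1}=a^2\theta^2(G_3G_2-G_3)+o(1).
\end{equation}
The matrix entries of $\mathcal C_v$ are the numbers $\bE[(\pi(\tilde Y-I))_{ij}\,\hat v_{kl}]$. The entries of $\hat v$ are orthogonal in $L^2$, with second moments at most $2/d$. Bessel's inequality and \eqref{eq:variance} therefore give
\[
\|\mathcal C_v\|_F^2\leq2\ell/d.
\]
Both $G_2-G_3$ and $G_3G_2-G_3$ have rank at most $r=O(1)$. Projecting \eqref{eq:corr} orthogonally onto their respective ranges makes the errors $o(1)$ in Frobenius norm. So
\[
\frac{a^2}9\max\big\{\|G_3G_2-G_3\|_F,\ \|G_2-G_3\|_F\big\}\leq\sqrt{2\ell/d}+o(1).
\]
By Lemma \ref{lem:idem} with $G=G_3$ and $G'=G_2$, the maximum is at least $1/(400\sqrt r)$. This proves \eqref{eq:block}.

\medskip\noindent\textbf{Step 7: Summing over blocks.}
Combining \eqref{eq:budget} and \eqref{eq:block},
\[
c_1\sum_{b\text{ good}}\frac1{r_b}\leq11\,m\log_2\kappa+o(1).
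\]
There are at least $B/2\geq T/48$ good blocks. With one term per call we have $\sum_br_b\leq N$, so the sum is at least $(T/48)^2/N$ by Cauchy--Schwarz. With scalar coefficients we have $r_b\leq2m$, so the sum is at least $T/(96m)$. Letting $d\to\infty$ gives both inequalities.
\end{proof}

\section{Proof of the upper bounds (Theorems \ref{thm:random} and \ref{thm:transpose})}\label{app:upper}

In this appendix, implied constants depend only on $C_1$, $h_{\max}$ and $k$. Since $K,T\geq1$, a small $c_0$ in \eqref{eq:step} makes $h$ small. Write $\Phi_n=\Phi(t_{n+1},t_n)$, so that $\Phi_n^{\pm1}=I+O(h)$ by \eqref{eq:base}. For any sequence of matrices $P_n$, write $P_{n,j}=P_{n-1}\cdots P_j$.

We first reduce both theorems to a bound on the auxiliary state.

\begin{lemma}\label{lem:perturb}
Suppose that the $\Lambda_n$ are $C^1$ and that, for some matrices $\Lambda_n^*$,
\[
\sup_z\|\partial_z\Lambda_n(z)\|=O(h),\qquad
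\Lambda_n(y(t_n))=\Lambda_n^*+O(h^{k+1}),\qquad
\|(\Lambda_n^*)^{\pm1}\|=O(1).
\]
Put $P_n=\diag(\Phi_n^{-1},I)\Lambda_n^*$. Suppose that, for some $\mu\geq1$ and all $j\leq n$,
\[
\|P_{n,j}\|=O(K),\qquad\|P_{n,j}^{-1}\|=O(K\mu^{n-j}).
\]
Then, under \eqref{eq:step}, the solver \eqref{eq:scheme} satisfies \eqref{eq:accuracy} and has condition number $O(K^2T\mu^M)$.
\end{lemma}
\begin{proof}
Let $w_n^*=(y(t_n),0)$. By \eqref{eq:base}, one step maps $w_n^*$ to $w_{n+1}^*+O(h^{k+1})$.

Put $F=I+\partial_x\Psi_h(t_n,z_n)$ and $F'=I+\partial_x\Psi_{-h}(t_{n+1},y_{n+1})$. Then
\[
\frac{\partial(z_{n+1},e_{n+1})}{\partial(z_n,\tilde e_n)}
=\begin{pmatrix}I+F-F'F&I-F'\\F'F-I&F'\end{pmatrix}.
\]
Consider a state at distance $x\leq1$ from $w_n^*$. There $F$, $F'$ and $\Lambda_n(z_n)$ are within $O(h(h^k+x))$ of $\Phi_n$, $\Phi_n^{-1}$ and $\Lambda_n^*$. The derivative of $\Lambda_n(z_n)p_n$ with respect to $z_n$ is $O(hx)$. So the Jacobian of the step is
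\begin{equation}\label{eq:jac}
J_n+O\big(h(h^k+x)\big),\qquad
J_n=\begin{pmatrix}\Phi_n&(I-\Phi_n^{-1},\,0)\Lambda_n^*\\0&P_n\end{pmatrix}.
\end{equation}

The off-diagonal blocks of $J_n$ and $J_n^{-1}$ are $O(h)$. The off-diagonal block of $J_{n,j}$ is thus a sum of at most $M$ terms of size $O(K^2h)$. The same holds for $J_{n,j}^{-1}$ with an extra factor $\mu^{n-j}$. Hence there is $\Gamma$ with $1\leq\Gamma=O(K^2T)$ and
\[
\|J_{n,j}\|\leq\Gamma,\qquad\|J_{n,j}^{-1}\|\leq\Gamma\mu^{n-j}.
\]
By \eqref{eq:step}, the quantity $\Gamma^2T^2h^k$ is smaller than any prescribed constant once $c_0$ is small.

The errors $\epsilon_n=w_n-w_n^*$ satisfy $\epsilon_0=0$ and, while $\|\epsilon_n\|\leq1$,
\[
\epsilon_{n+1}=J_n\epsilon_n+O\big(h(h^k+\|\epsilon_n\|^2)\big).
\]
If $\|\epsilon_i\|^2\leq h^k$ for all $i<n$, summing gives $\|\epsilon_n\|=O(\Gamma Th^k)$, and so $\|\epsilon_n\|^2\leq h^k$. By induction these bounds hold for all $n$. This is the first part of \eqref{eq:accuracy}.

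By \eqref{eq:jac}, the step Jacobians along the computed trajectory are $J_n+\Delta_n$, where $\|\Delta_n\|\leq h\eta$ and $\eta=O(\Gamma Th^k)$. We may assume $\Gamma T\eta\leq1/2$. Induction in the identity
\[
W_{n,j}=J_{n,j}+\sum_{i=j}^{n-1}J_{n,i+1}\Delta_iW_{i,j}
\]
gives $\|W_{n,j}\|\leq2\Gamma$. It follows that
\[
\|W_{n,j}-J_{n,j}\|\leq2\Gamma^2T\eta=O(K^6T^5h^k).
\]
The upper left block of $J_{M,0}$ is $\Phi(T,0)$, which proves the second part of \eqref{eq:accuracy}.

Finally, $(J_n+\Delta_n)^{-1}=J_n^{-1}+O(h\eta)$. Divide these matrices by $\mu$ and repeat the last induction in reverse order. This gives $\|W_{n,j}^{-1}\|\leq2\Gamma\mu^{n-j}$. The starting and output maps have norm $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Put $\nu=(m-1)d$. Let $B$ be either $\diag(\Phi_n^{-1},I)$ or its inverse transpose. Then $S=B^\top B-I$ has rank at most $d$ and norm $O(h)$.

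Let $g$ be a standard Gaussian vector in $\bR^\nu$. The vector $u=g/\|g\|$ is uniform on the sphere and independent of $\|g\|$. Using $1+x\leq e^x$, and then Jensen's inequality with $\bE\|g\|^2=\nu$,
\[
\bE\|Bu\|^\nu\leq\bE\,e^{\nu u^\top Su/2}\leq\bE\,e^{g^\top Sg/2}
=\det(I-S)^{-1/2}=|\det B|\,\det(I-S^2)^{-1/2}.
\]
The last factor is at most $e^{C_2dh^2}$ for a suitable constant $C_2$. With this choice, it is at most $\lambda^{-\nu}$.

Take $\Lambda_n^*=\lambda U_n$ and fix a unit vector $v$. Each $U_n$ sends the current vector to a uniformly random direction, independently of the past. Therefore
\[
\bE\|P_{n,j}v\|^\nu\leq|\det\Phi(t_j,t_n)|\leq K^\nu.
\]
The matrices $\lambda^2P_n^{-\top}=\diag(\Phi_n^\top,I)\lambda U_n$ have the same form, so also
\[
\bE\|\lambda^{2(n-j)}P_{n,j}^{-\top}v\|^\nu\leq|\det\Phi(t_n,t_j)|\leq K^\nu.
\]

The unit sphere has a $1/2$-net with at most $5^\nu$ points, and an operator norm is at most twice the maximum over such a net. So $\|P_{n,j}\|$ and $\lambda^{2(n-j)}\|P_{n,j}^{-1}\|$ have $\nu$-th moments at most $(10K)^\nu$. Each exceeds $10e^6K$ with probability at most $e^{-6\nu}$. As $\nu\geq\log M$, the probability that this happens for some $j<n$ is at most
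\[
2M^2e^{-6\nu}\leq2e^{-4\nu}<1/10.
\]
Outside this event, Lemma \ref{lem:perturb} applies with $\mu=\lambda^{-2}$. Finally,
\[
\mu^M=\exp\Big(\frac{2C_2Mh^2}{m-1}\Big)\leq\exp\Big(\frac{4C_2T^2}{mM}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transpose}]
Let $\Phi_n=Q_nS_n$ be the polar decomposition, with $Q_n$ orthogonal and $S_n=(\Phi_n^\top\Phi_n)^{1/2}$. At $z=y(t_n)$ we have $F=\Phi_n+O(h^{k+1})$. Since $\Phi_n^\top\Phi_n-I=O(h)$, Taylor's theorem gives
\[
S_\pm=S_n^{\pm1}+O(h^{k+1}),\qquad Q=Q_n+O(h^{k+1}).
\]
By Whitehead's lemma, $\Lambda_n(y(t_n))=\Lambda_n^*+O(h^{k+1})$, where
\[
\Lambda_n^*=\diag\big(Q_nS_nQ_nS_n^{-1},\ Q_n^\top Q_n^\top S_n^{-1}S_n\big)
=\diag\big(\Phi_n\Phi_n^{-\top},\ Q_n^{-2}\big).
\]
This matrix and its inverse have norm $O(1)$. The blocks of $\Lambda_n(z)$ are fixed polynomials in $F$ and $F^\top$, and $\|\partial_zF\|=O(h)$ by \eqref{eq:base}. So $\|\partial_z\Lambda_n\|=O(h)$.

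Now $P_n=\diag(\Phi_n^{-\top},Q_n^{-2})$. Taking inverse transposes preserves the order of products, so
\[
P_{n,j}=\diag\big(\Phi(t_n,t_j)^{-\top},\ Q_{n-1}^{-2}\cdots Q_j^{-2}\big).
\]
The second block is orthogonal, and hence $\|P_{n,j}^{\pm1}\|\leq K$. Lemma \ref{lem:perturb} with $\mu=1$ completes the proof.
\end{proof}

\end{document}
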